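\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Kin}{K_{\mathrm{in}}}
\newcommand{\Kout}{K_{\mathrm{out}}}

\title{Filtering for Independence: A Jury Theorem for Electorates with a Hidden Independent Minority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent's own track record reveals how competent she is, but nothing about whether others share her errors. We show that abstention based on such records can nevertheless remove correlation from an electorate. Suppose that $N$ agents face i.i.d.\ binary tasks, and that an unknown set of $M$ of them are pairwise independent with competence at least $p=1/2+\gamma$, where $\gamma$ is known. All other competences and dependencies are arbitrary. After $n$ calibration rounds, each agent votes or abstains using only her own record, private coins and a public random number. For $N/M$ above an absolute constant and $\gamma$ bounded away from $1/2$, we prove that the minimax error of the resulting majority is of order
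$\min\{1,\log(N/M)/(\gamma^2\min\{n,\log N\})\}$.
In this range, for fixed $\gamma$, a jury theorem therefore holds exactly when $M=N^{1-o(1)}$ and $n/\log(N/M)\to\infty$. If moreover $N/M\to\infty$ and $n/\log N\to\infty$, the minimax error is $(1+o(1))\,p(1-p)\log(N/M)/(\gamma^2\log N)$. In contrast, every rule based on success counts, including every Beta-posterior confidence gate, has constant worst-case error once $M/N$ is below a constant depending on $\gamma$.
\end{abstract}

\section{Introduction}

Majority voting is the simplest way to combine fallible judgments, whether they come from jurors, crowd workers or language models. Its standard justification is the \emph{Condorcet Jury Theorem} (CJT) \cite{condorcet}: if voters are independent and share a competence above $1/2$, the probability of a wrong majority tends to zero as the electorate grows.

\paragraph{The Two Premises.}
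The CJT needs competence and independence. Karge's \emph{epistemic filtering} \cite{karge} offers a decentralized way to obtain the first. Agents answer calibration tasks, learn privately whether they were right, and abstain from the final vote unless they are confident of their own competence. Independence is still assumed there, and relaxing it is posed as future work.

One would not expect filtering to help with the second premise. An agent's record is a sequence of independent coin flips whose bias is her competence. It has the same distribution whether she reasons alone or copies a source that almost everybody else copies too. We show that filtering on these records can nevertheless produce an almost uncorrelated electorate, and we determine how well it can do so.

\subsection{Our Voting Framework: Filtering for Independence}

We keep the protocol of \cite{karge}: private feedback, no communication, and a final unweighted majority of sincere votes. We drop independence between agents. Instead we assume that the electorate contains a \emph{hidden jury}, a set of competent and pairwise independent agents. It may be a vanishing minority, and its members need not know that they belong to it.

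Our rule first screens for competence. Each remaining agent then keeps a \emph{stake} and repeatedly bets part of it on doing better in the second of two tasks than in the first. She finally votes with probability proportional to her stake, up to a cap. The bet is fair for every agent, whatever her competence. But correlated agents win and lose together, and a total stake that fluctuates multiplicatively typically shrinks. The gains and losses of independent agents cancel, so their total stake is preserved.

\begin{example}
Let all agents have competence $0.6$. Suppose that $99\%$ of them copy one source and the rest are independent. The unfiltered majority errs with probability $0.4$. In each pair of tasks, let an agent multiply her stake by $3/2$ after the outcomes (wrong, right), by $1/2$ after (right, wrong), and by $1$ otherwise. Every stake has expectation $1$. The logarithm of the copiers' common stake has drift $0.24\log(3/4)\approx-0.069$ per pair. The average stake of the independent agents stays near $1$, provided there are enough of them relative to the number of pairs. They end up casting most of the votes.
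\end{example}

\subsection{Related Work}

\paragraph{Jury Theorems with Dependence.}
Ladha \cite{ladha} bounds the error of a majority by the average correlation of the voters. Peleg and Zamir \cite{peleg} and Pivato \cite{pivato} give general conditions under which dependent electorates are asymptotically reliable. These conditions concern the whole body of voters. Common causes can violate them and leave a positive limiting error \cite{dietrich,li}. We restrict only an unknown subset of the electorate.

\paragraph{Epistemic Filtering.}
The closest work is \cite{karge} and its revision \cite{karge2}. The revision shows that, for independent agents with sampled competences, a cutoff on the number of successes has the best error exponent among common history-based rules. We show that under dependence the \emph{order} of the record matters, although it carries no information about the agent's competence.

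\paragraph{Robust Crowdsourcing.}
Reliable workers mixed with arbitrary ones are studied in \cite{steinhardt,kleindessner,zeng}. Those methods use a central algorithm that inspects the answers of many workers, and they allow forms of adversarial behavior that we do not. In our setting nobody ever compares two records.

\paragraph{Origins of the Techniques.}
That fluctuation lowers logarithmic growth, and that pooling weakly correlated risks reduces this loss, is well known in portfolio theory and evolutionary biology \cite{kelly,fernholz,frank,yaari,peters}. We turn this effect into an abstention rule. Our bookkeeping with the logarithm of a total weight follows the analysis of multiplicative weights \cite{littlestone}, and comparing two trials to cancel an unknown bias is von Neumann's device \cite{neumann}. The lower bound uses reverse hypercontractivity, introduced by Borell \cite{borell} and developed in \cite{mossel06,mossel13}. We prove the two-point inequality that our sharp constant requires; its tensorization is standard.

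\paragraph{Contributions.}
For i.i.d.\ rounds and a known competence margin $\gamma$, we prove:
(1) an error bound for one common abstention rule, valid under arbitrary dependence, in terms of the size and internal covariances of any competent subset (Theorem~\ref{thm:main});
(2) the minimax error of private abstention up to constants, for $N/M$ above an absolute constant and $\gamma$ bounded away from $1/2$ (Theorem~\ref{thm:rate}), and hence a necessary and sufficient condition for a jury theorem in that range;
(3) the exact leading constant when $M=o(N)$, $M=N^{1-o(1)}$ and $n/\log N\to\infty$ (Theorem~\ref{thm:sharp}); and
(4) the failure of all rules based on success counts when $M/N$ is small (Theorem~\ref{thm:count}).
Our rule uses one public random number. If the hidden jury is a fixed fraction of the electorate, this can be avoided at the cost of a factor of order $\log\log N$ (Proposition~\ref{prop:private}).

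\subsection{Motivational Scenario}

Language models often fail on the same items, and the measured correlations are large \cite{li}. Such shared errors are a natural cause of the collective hallucinations discussed in \cite{karge}. Can a population of models avoid them if each member only evaluates itself? Our answer has three parts. Abstaining for lack of confidence in one's competence does not suffice. A different use of the same feedback does suffice, if enough members are competent and independent. Finally, when these members are a small minority, the worst-case error falls only logarithmically with the population size, under every private rule. The last point gives small panels a reason to compare records centrally.

\section{Preliminaries}

\paragraph{Agents and Tasks.}
There are $N$ agents, $n\ge1$ calibration rounds and a decision round $T=n+1$. Each round presents a binary task. Let $Y_{i,t}\in\{0,1\}$ indicate that agent $i$ is privately correct in round $t$. The vectors $Y_t=(Y_{1,t},\dots,Y_{N,t})$ are i.i.d.\ over $t$. Their law $P$, called the \emph{electorate}, is an arbitrary distribution on $\{0,1\}^N$. We write
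\[
p_i=\E Y_{i,t},\qquad c_{ij}=\operatorname{Cov}(Y_{i,t},Y_{j,t}).
\]
Throughout, $\gamma\in(0,1/2)$, $p=1/2+\gamma$ and $\sigma^2=p(1-p)$. Logarithms are natural, $x^+=\max\{x,0\}$, and $[N]=\{1,\dots,N\}$.

\paragraph{Abstention Rules.}
Agent $i$ observes only her \emph{record} $(Y_{i,1},\dots,Y_{i,n})$.

\begin{definition}[Private Rule]
A \emph{private rule} $f$ consists of a public random variable $U$, independent of all rounds, and functions $f_i(U,\cdot):\{0,1\}^n\to[0,1]$. Agent $i$ participates ($D_i=1$) with probability $f_i(U,Y_{i,1},\dots,Y_{i,n})$, using an independent private coin, and otherwise abstains ($D_i=0$). The rule is \emph{common} if $f_i$ does not depend on $i$. It is a \emph{count rule} if each $f_i$ depends on the record only through $\sum_{t\le n}Y_{i,t}$.
\end{definition}

The confidence gate of \cite{karge} is a count rule for every choice of priors and thresholds, since a Beta posterior depends only on the number of successes. As in \cite{karge}, ties and universal abstention are failures:
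\[
\err(f,P)=\PP\Big(\sum_iD_i(2Y_{i,T}-1)\le0\Big).
\]
We call the sum the \emph{margin}. If correctness is independent of the ground truths, as it is in \cite{karge}, then $\err(f,P)$ also bounds the probability of a collective hallucination, that is, of accepting an item given that it is invalid.

\begin{definition}[Hidden Jury]
For $1\le M\le N$, let $\mathcal P(N,M,\gamma)$ be the class of electorates that contain a set $S$ of $M$ agents with $p_i\ge p$ for $i\in S$ and $c_{ij}=0$ for distinct $i,j\in S$. The \emph{minimax error} is
\[
R(N,M,n,\gamma)=\inf_{f\text{ private}}\ \sup_{P\in\mathcal P(N,M,\gamma)}\err(f,P).
\]
\end{definition}

Uncorrelated binary variables are independent, so the records of any two members of $S$ are independent. The other agents, called \emph{outsiders}, may be incompetent and may depend on each other and on $S$ in any way.

\paragraph{The Wagering Gate.}
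Our rule has parameters $m\ge1$, $\lambda\in(0,1)$ and $\beta,H>0$, and needs $n\ge3m$.
\begin{enumerate}
\item[(i)] \emph{Screening.} Let $\Pi$ be the set of agents with at least $(p-\beta)m$ successes in the first $m$ rounds.
\item[(ii)] \emph{Wagering.} Agent $i$ starts with the stake $L_{i,0}=\mathbf 1\{i\in\Pi\}$ and computes
\[
L_{i,k}=L_{i,k-1}\big(1+\lambda(Y_{i,m+2k}-Y_{i,m+2k-1})\big),\qquad k=1,\dots,m.
\]
\item[(iii)] \emph{Voting.} A public index $J$ is drawn uniformly from $\{0,\dots,m-1\}$. Agent $i$ participates with probability $\min\{1,L_{i,J}/H\}$.
\end{enumerate}
This is a common private rule. Step (i) is the confidence gate of \cite{karge} with a suitable threshold. The \emph{standard gate} $G_m$ has $\lambda=1/2$, $\beta=\gamma/4$ and $H=(3/2)^m$. It depends only on $m$ and $\gamma$.

\section{Probabilistic Modeling of Stakes and Common Causes}

We first relate the decay of the total stake to the variance of the vote, and this variance to the error. We then limit how strongly any private rule can suppress agents who share a common cause.

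\paragraph{The Stake Martingale.}
Let $\F_k$ be generated by the first $m+2k$ rounds. For a set $A\subseteq[N]$ that meets $\Pi$, put
\[
Z^A_k=\sum_{i\in A}L_{i,k},\qquad
v^A_k=\frac1{(Z_k^A)^2}\sum_{i,j\in A}L_{i,k}L_{j,k}\,c_{ij}.
\]
Thus $v_k^A$ is the variance, on a fresh task, of the stake-weighted share of $A$ that is correct. We omit the superscript when $A=[N]$.

\begin{lemma}\label{lem:drift}
Each $(L_{i,k})_k$ is a martingale. On the event $A\cap\Pi\neq\emptyset$, for $k<m$,
\[
\lambda^2v^A_k\ \le\ \E\Big[\log\frac{Z^A_k}{Z^A_{k+1}}\,\Big|\,\F_k\Big]\ \le\ \frac{\lambda^2}{1-\lambda^2}\,v^A_k .
\]
\end{lemma}

\noindent\textbf{Proof.}
Each factor in step (ii) has mean $1$ and is independent of the past. Moreover $Z^A_{k+1}=Z^A_k(1+\lambda\Delta)$, where, given $\F_k$, $\Delta$ is the difference of two i.i.d.\ $[0,1]$-valued variables of variance $v_k^A$. So $\Delta$ is symmetric, $|\Delta|\le1$, and $\E[\Delta^2\mid\F_k]=2v_k^A$. By symmetry, the middle term equals $-\frac12\E[\log(1-\lambda^2\Delta^2)\mid\F_k]$. Now use $y\le-\log(1-y)\le y/(1-\lambda^2)$ for $0\le y\le\lambda^2$. \qed

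\medskip
The two inequalities play different roles. The right one says that a hidden jury keeps its stake. The total stake therefore cannot fall far, and the left one then forces the variance of the \emph{whole} weighted electorate to be small at most times.

\paragraph{From Stakes to the Final Vote.}

\begin{lemma}\label{lem:vote}
Fix numbers $\ell_i\ge0$ with sum $Z>0$, and let the agents participate independently with probabilities $\min\{1,\ell_i/H\}$, independently of $Y_T$. Put
\[
v=\frac1{Z^2}\sum_{i,j}\ell_i\ell_jc_{ij},\qquad
\mu=\frac1Z\sum_i\ell_ip_i-\frac12-\frac1{2Z}\sum_i(\ell_i-H)^+ .
\]
If $\mu>0$, the vote fails with probability at most $(v+H/(4Z))/\mu^2$.
\end{lemma}

\noindent\textbf{Proof.}
The margin multiplied by $H/(2Z)$ is at least $\mu+X_1+X_2$, where
\[
X_1=\frac1Z\sum_i\ell_i(Y_{i,T}-p_i),\qquad
X_2=\frac1Z\sum_i\big(HD_i-\min\{\ell_i,H\}\big)\big(Y_{i,T}-\tfrac12\big).
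\]
Here $\E X_1^2=v$. Given $Y_T$, the variable $X_2$ has mean zero and variance at most $\sum_iH\ell_i/(4Z^2)=H/(4Z)$. Hence $\E(X_1+X_2)^2\le v+H/(4Z)$, and Chebyshev's inequality applies. \qed

\paragraph{Common Causes.}
Let $\theta$ be a random variable with finitely many values in $(0,1)$ and mean $p$, and let $\theta_1,\dots,\theta_T$ be independent copies. We think of $\theta_t$ as the ease of task $t$ for the outsiders. For $h:\{0,1\}^n\to[0,\infty)$, let $q(h)$ be the expectation of $h$ under independent Bernoulli$(p)$ bits. Let $W(h)$ be its conditional expectation under independent Bernoulli$(\theta_t)$ bits, given $\theta_1,\dots,\theta_n$. Then $\E W(h)=q(h)$. The next lemma limits how much smaller $W(h)$ can typically be.

\begin{lemma}[Reverse Hypercontractivity]\label{lem:rh}
Let $r,s\in(0,1)$. Suppose that for all $u\in(-\frac1{1-p},\frac1p)$,
\begin{equation}\label{eq:cond}
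(1+s)\,\E\big[(\theta-p)^2(1+u(\theta-p))^{-2-s}\big]\ \le\ (1-r)\,\sigma^2\,(1-u\gamma)^{-2(2-r)} .
\end{equation}
Then for every $n$ and every $h\ge0$ that is not identically zero,
\[
\E\big[(W(h)/q(h))^{-s}\big]\ \le\ \big(\max h/q(h)\big)^{s(1-r)/r}.
\]
\end{lemma}

\noindent\textbf{Proof Sketch.}
For $n=1$, condition \eqref{eq:cond} compares the second derivatives of two power means. The resulting inequality tensorizes. The full proof is in Appendix~\ref{app:rh}.

\medskip
The \emph{planted electorate} is defined as follows. Draw $S$ uniformly among the $M$-subsets of $[N]$. Given $S$ and the $\theta_t$, all outcomes are independent; members of $S$ are correct with probability $p$, and outsiders with probability $\theta_t$. For each $S$ this electorate lies in $\mathcal P(N,M,\gamma)$, so the error averaged over $S$ is a lower bound on the worst-case error. Let $\Kin$ and $\Kout$ count the participants inside and outside $S$.

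\begin{lemma}\label{lem:swamp}
Suppose that \eqref{eq:cond} holds with $s\le1/2$, and that for some $\zeta\in(0,1)$,
\begin{equation}\label{eq:budget}
\frac{1-r}{r}\,\min\Big\{\log N,\ n\log\frac1{1-p}\Big\}\ \le\ (1-\zeta)\log\frac NM .
\end{equation}
Put $g=(M/N)^{\zeta/2}$. In the planted electorate, every private rule satisfies
\[
\PP(\Kin\le\sqrt g\,\Kout)\ge1-15g^s .
\]
\end{lemma}

\noindent\textbf{Proof Sketch.}
Agents whose participation probability is below $1/N$ contribute almost nothing to $\Kin$. For the others, Lemma~\ref{lem:rh} shows that the common cause typically reduces participation by much less than the factor $N/M$ needed to offset the outsiders' numbers. The full proof is in Appendix~\ref{app:swamp}.

\section{Derivation of Matching Bounds on Final Vote Accuracy}

Our first theorem needs no exact independence. For a nonempty set $S\subseteq[N]$ and $\rho\ge0$, we measure the covariance in excess of $\rho$ by
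\[
\eta_\rho(S)=\frac1{|S|}+\frac1{|S|^2}\sum_{i,j\in S,\ i\ne j}(c_{ij}-\rho)^+ .
\]

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $n\ge3m$. For every electorate $P$, every nonempty set $S$ of agents with competence at least $1/2+\gamma$, and every $\rho\ge0$,
\[
\err(G_m,P)\ \le\ \frac{150}{\gamma^2}\Big(\rho+\frac{\log(2N/|S|)}{m}+9^m\eta_\rho(S)\Big).
\]
\end{theorem}

\noindent\textbf{Proof.}
We may assume $m\gamma^2\ge1$, since otherwise the bound exceeds $1$. Write $\eta=\eta_\rho(S)$ and $x=m\gamma^2/16=m\beta^2$.

\emph{Step 1: Half of $S$ passes the screening.}
By Hoeffding's inequality, a member of $S$ is rejected with probability at most $e^{-2x}$. By Markov's inequality, the event $\mathcal E=\{|S\cap\Pi|\ge|S|/2\}\in\F_0$ fails with probability at most $2e^{-2x}\le1/x$.

\emph{Step 2: The variance is small.}
All nonzero stakes lie in $[2^{-m},(3/2)^m]$. On $\mathcal E$ we thus have $L_{i,k}/Z_k^S\le2\cdot3^m/|S|$ for all $i\in S$ and $k\le m$. Using $c_{ij}\le\rho+(c_{ij}-\rho)^+$ and $c_{ii}\le1$, we get
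\[
v_k^S\le\rho+4\cdot9^m\eta,\qquad\text{and also}\qquad \frac H{4Z_k}\le\frac{3^m}{2|S|}\le\frac{9^m\eta}2 .
\]
Since $Z_k\ge Z_k^S$, the right inequality of Lemma~\ref{lem:drift} gives, on $\mathcal E$ and for $k\le m$,
\begin{equation}\label{eq:Lambda}
\E[\log(N/Z_k)\mid\F_0]\ \le\ \Lambda:=\log\frac{2N}{|S|}+\frac m3\,(\rho+4\cdot9^m\eta).
\end{equation}
Now sum the left inequality of Lemma~\ref{lem:drift} for $A=[N]$ over $k<m$. As $Z_0\le N$, we obtain $\E[v_J\mid\F_0]\le4\Lambda/m$ on $\mathcal E$.

\emph{Step 3: Incompetent agents hold little of the stake.}
We have $\E[(\log(Z_k/N))^+\mid\F_0]\le\E[Z_k/N\mid\F_0]\le1$. With \eqref{eq:Lambda}, this gives $\E[(\log(N/Z_J))^+\mid\F_0]\le\Lambda+1$ on $\mathcal E$. Hence
\[
\PP(\mathcal E\text{ and }Z_J<Ne^{-x})\le(\Lambda+1)/x .
\]
Let $d_i=(1/2+\gamma/2-p_i)^+$. If $d_i>0$, Hoeffding's inequality gives
$\E L_{i,k}=\PP(i\in\Pi)\le e^{-2m(\beta+d_i)^2}\le e^{-2x}e^{-2md_i^2}$.
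Since $de^{-2md^2}\le1/(2\sqrt m)\le\gamma/2$ for all $d\ge0$, we have for every $k$
\begin{equation}\label{eq:deficit}
\E\sum_iL_{i,k}\,d_i\le N\gamma e^{-2x}/2 .
\end{equation}
So $\sum_iL_{i,J}d_i\le N\gamma e^{-x}/4$ except with probability $2e^{-x}\le1/x$. When this holds and $Z_J\ge Ne^{-x}$, the stake-weighted mean competence is at least $1/2+\gamma/4$.

\emph{Step 4: The vote.}
Condition on the calibration rounds and on $J$, and apply Lemma~\ref{lem:vote} with $\ell_i=L_{i,J}\le H$. Outside the three exceptional events above, $\mu\ge\gamma/4$. Therefore
\[
\err(G_m,P)\le\frac{\Lambda+3}x+\frac{16}{\gamma^2}\Big(\frac{4\Lambda}m+\frac{9^m\eta}2\Big)
=\frac1{\gamma^2}\Big(\frac{80\Lambda+48}m+8\cdot9^m\eta\Big).
\]
Substituting $\Lambda$ and using $48\le70\log(2N/|S|)$ proves the claim. \qed

\medskip
The gate does not depend on $S$ or $\rho$, so it meets the bound for the best choice of both. Taking $\rho=0$ gives a jury theorem.

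\begin{corollary}\label{cor:cjt}
Fix $\gamma$ and $\alpha>0$. Suppose that the $N$-th electorate contains a set $S_N$ of at least $\alpha N$ agents with competence at least $1/2+\gamma$ and $\eta_0(S_N)\to0$. Let $m_N\to\infty$ so slowly that $9^{m_N}\eta_0(S_N)\to0$. Then the error of $G_{m_N}$, with $3m_N$ calibration rounds, tends to zero.
\end{corollary}

In particular, it is enough that Condorcet's premises hold for some one percent of the electorate. We next show that the rate in Theorem~\ref{thm:main} is optimal for hidden juries.

\begin{theorem}[Minimax Rate]\label{thm:rate}
There is an absolute constant $C_0$ with the following property. For every $\gamma_1<1/2$ there are $c,C>0$ such that, for all $\gamma\in(0,\gamma_1]$, $n\ge1$ and $N\ge C_0M$,
\[
c\,\Phi\ \le\ R(N,M,n,\gamma)\ \le\ C\,\Phi,\qquad
\Phi=\min\Big\{1,\ \frac{\log(N/M)}{\gamma^2\min\{n,\log N\}}\Big\}.
\]
\end{theorem}

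\noindent\textbf{Proof Sketch.}
The upper bound is Theorem~\ref{thm:main} with $m$ of order $\min\{n,\log N\}$; this gate does not need to know $M$. For the lower bound, the outsiders of a planted electorate are misled on a fraction of tasks of order $\Phi$. By Lemma~\ref{lem:swamp}, this is too rare for any private rule to remove them. The full proof is in Appendix~\ref{app:rate}.

\begin{corollary}[When a Jury Theorem Holds]
Fix $\gamma\in(0,1/2)$ and let $M=M_N\le N/C_0$ and $n=n_N\ge1$. As $N\to\infty$, we have $R(N,M,n,\gamma)\to0$ if and only if
\[
\frac{\log M}{\log N}\to1\qquad\text{and}\qquad\frac n{\log(N/M)}\to\infty .
\]
\end{corollary}

Thus a hidden jury of size $N/(\log N)^{100}$ suffices. One of size $N^{0.99}$ does not, however long the calibration lasts. With enough calibration, we can also determine the leading constant.

\begin{theorem}[Sharp Asymptotics]\label{thm:sharp}
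Fix $p=1/2+\gamma\in(1/2,1)$. Let $N\to\infty$ with $N/M\to\infty$, $\log M/\log N\to1$ and $n/\log N\to\infty$. Then
\[
R(N,M,n,\gamma)=(1+o(1))\,\frac{p(1-p)}{(p-1/2)^2}\cdot\frac{\log(N/M)}{\log N}.
\]
The upper bound is attained by wagering gates. The lower bound holds for every sequence $n$, even if all $N$ agents have competence exactly $p$.
\end{theorem}

\noindent\textbf{Proof Sketch.}
With a small $\lambda$, the agents can place about $(\log N)/(\lambda^2\sigma^2)$ bets before the stake concentrates on too few of them. Lemma~\ref{lem:drift} then bounds the variance by about $\sigma^2\log(N/M)/\log N$. For the converse, let $\theta$ lie just below $1/2$ with a small probability $\delta$. Then \eqref{eq:cond} holds with $1-r$ close to $\delta\gamma^2/\sigma^2$, and \eqref{eq:budget} allows the matching value of $\delta$. The full proof is in Appendix~\ref{app:sharp}.

\medskip
For a large electorate with competence $p$ and a small average correlation $\bar\rho$, Ladha's bound \cite{ladha} is, to first order, $\bar\rho\,p(1-p)/(p-1/2)^2$. In the regime of Theorem~\ref{thm:sharp}, optimal private abstention therefore gives exactly the guarantee associated with $\bar\rho=1-\log M/\log N$, whatever the original correlation was.

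\subsection{Which Features of the Gate Are Needed}

The wagering gate uses the order of the record and a public index. The first is essential.

\begin{theorem}[Count Rules Fail]\label{thm:count}
For every $\gamma\in(0,1/2)$ there are $\alpha_0,c>0$ such that, for all $n$ and all $1\le M\le\alpha_0N$, every count rule has error at least $c$ on some electorate in $\mathcal P(N,M,\gamma)$.
\end{theorem}

\noindent\textbf{Proof Sketch.}
We construct outsiders who tend to fail together on a constant fraction of tasks, yet attain every success count at least a constant times as often as jury members do. The full proof is in Appendix~\ref{app:count}.

\medskip
The public index is not needed when the hidden jury is a fixed fraction of the electorate.

\begin{proposition}\label{prop:private}
Let $n\ge3m$, and let $G_m'$ be the standard gate in which each agent draws her own index $J$ privately. There is an absolute constant $C$ such that, for all $P\in\mathcal P(N,M,\gamma)$,
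\[
\err(G'_m,P)\le\frac C{\gamma^2}\Big(\frac NM\cdot\frac{\log(3m)}m+\frac{3^m}M\Big).
\]
For fixed $\gamma$, for $M\ge\alpha N$ with fixed $\alpha>0$, and for $m=\lfloor(\log N)/10\rfloor$, this is $O(\log\log N/\log N)$.
\end{proposition}

\noindent\textbf{Proof Sketch.}
We repeat the proof of Theorem~\ref{thm:main} with $Z\log Z$ in place of $\log Z$. The full proof is in Appendix~\ref{app:private}.

\section{Summary and Future Work}

Private calibration can select for independence as well as for competence. When an electorate with i.i.d.\ rounds contains a large enough hidden jury, a common abstention rule makes the majority reliable without any agent learning who is correlated with whom. For juries that are a small minority, we found the optimal rate and, asymptotically, its constant. We also showed that confidence in one's own competence cannot play this role.

Our guarantees are worst-case statements about agents who follow the rule. The gate discards most votes, which is wasteful if the whole electorate is already competent and independent. It also sometimes rewards a wrong calibration answer, so incentives deserve a separate study. Two mathematical questions remain open: the exact limiting error when $M=N^{a}$ for a fixed $a<1$, and the minimax rate without public randomness.

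\appendix
\section{Appendix}

\subsection{Proof for Lemma~\ref{lem:rh}}\label{app:rh}

For a positive random variable $X$ and $a\neq0$, write $\|X\|_a=(\E X^a)^{1/a}$. We show that
\begin{equation}\label{eq:rh}
\|W(h)\|_{-s}\ge\|h\|_r,
\end{equation}
where the right side is taken under Bernoulli$(p)$ bits. This suffices: after scaling to $\max h=1$ we have $h^r\ge h$, so \eqref{eq:rh} gives $\E W(h)^{-s}\le q(h)^{-s/r}$, which is the claim. By continuity we may assume $h>0$ when proving \eqref{eq:rh}.

\emph{Step 1: One round.}
Let $Y$ be Bernoulli$(p)$ and scale $h$ to have mean $1$. Then $h(y)=1+u(y-p)$ for some $u\in(-\frac1{1-p},\frac1p)$, and $W(h)=1+u(\theta-p)$. Define
\[
\phi(u)=\frac{\E W(h)^{-s}-1}s,\qquad \psi(u)=\frac{1-\E h(Y)^r}r .
\]
Since $\log y\le y-1$, we have $-\log\|W(h)\|_{-s}\le\phi(u)$ and $-\log\|h\|_r\ge\psi(u)$. So it is enough to show $\phi\le\psi$. Both functions vanish at $0$, as do their first derivatives. The left side of \eqref{eq:cond} is $\phi''(u)$. Further,
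\begin{align*}
\psi''(u)&=(1-r)\sigma^2\big[(1-p)h(1)^{r-2}+p\,h(0)^{r-2}\big]\\
&\ge(1-r)\sigma^2\Big[\frac{1-p}{h(1)}+\frac p{h(0)}\Big]^{2-r}
=(1-r)\sigma^2\,\big(h(0)h(1)\big)^{-(2-r)},
\end{align*}
by Jensen's inequality and because $(1-p)h(0)+p\,h(1)=1$. Finally, $h(0)h(1)\le\big(\frac{h(0)+h(1)}2\big)^2=(1-u\gamma)^2$. Thus \eqref{eq:cond} gives $\phi''\le\psi''$ on the whole interval, and so $\phi\le\psi$.

\emph{Step 2: Tensorization.}
We use induction on $n$. Let $h'(y_1,\theta')$ be the expectation of $h$ over the last $n-1$ bits, given $\theta'=(\theta_2,\dots,\theta_n)$. Then
\[
\|W(h)\|_{-s}\ \ge\ \big\|\,\|h'\|_{r,\,y_1}\big\|_{-s,\,\theta'}\ \ge\ \big\|\,\|h'\|_{-s,\,\theta'}\big\|_{r,\,y_1}\ \ge\ \|h\|_r ,
\]
where the second subscript names the variable being averaged. The first inequality is Step 1 for fixed $\theta'$. The last is the induction hypothesis for fixed $y_1$. The middle one is the reverse Minkowski inequality: the power mean of order $-s/r$ is concave on positive functions, and we apply this to the average of $(h')^r$ over $y_1$. \qed

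\subsection{Proof for Lemma~\ref{lem:swamp}}\label{app:swamp}

We begin with a counting lemma, which is also used for Theorem~\ref{thm:count}. In this and the following subsections, $\alpha=M/N$.

\begin{lemma}\label{lem:count}
Let $S$ be a uniform $M$-subset of $[N]$. Let $(B_i,B_i')_{i\in[N]}$ be $\{0,1\}$-valued variables, jointly independent of $S$, with $B_1,\dots,B_N$ mutually independent. Put $\Kout=\sum_{i\notin S}B_i$, $\Kin=\sum_{i\in S}B'_i$ and $Q=\sum_{i\in[N]}\E B_i$. If $g\in[\alpha,1]$ and $\E\Kin\le\alpha+gQ$, then $\PP(\Kin\le\sqrt g\,\Kout)\ge1-14\sqrt g$.
\end{lemma}

\begin{proof}
If $Q\le g^{-1/2}$, then $\PP(\Kin\ge1)\le\alpha+\sqrt g\le2\sqrt g$. Suppose $Q>g^{-1/2}$. By Chebyshev's inequality, $\sum_iB_i\ge Q/2$ except with probability $4/Q\le4\sqrt g$. By Markov's inequality applied to $S$, at most half of this sum comes from $S$, except with probability $2\alpha\le2\sqrt g$. Outside these events, $\Kout\ge Q/4$. Finally $\alpha\le gQ$, so $\PP(\Kin>\sqrt g\,Q/4)\le8\sqrt g$.
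\end{proof}

To prove Lemma~\ref{lem:swamp}, fix the value of $U$ and write $q_i=q(f_i)$ and $W_i=W(f_i)$. Let $I=\{i:q_i\ge1/N\}$. Every record has probability at least $(1-p)^n$ under Bernoulli$(p)$ bits. Hence $\max f_i/q_i\le\min\{N,(1-p)^{-n}\}$ for $i\in I$. Lemma~\ref{lem:rh} and \eqref{eq:budget} give
\[
\E(W_i/q_i)^{-s}\le\alpha^{-s(1-\zeta)}\qquad(i\in I).
\]
If $I\ne\emptyset$, the ratio $\sum_IW_i/\sum_Iq_i$ is a convex combination of the $W_i/q_i$. As $y\mapsto y^{-s}$ is convex, it obeys the same moment bound. By Markov's inequality,
\begin{equation}\label{eq:good}
\alpha\sum_{i\in I}q_i\le g\sum_{i\in I}W_i
\end{equation}
holds except with probability $(\alpha/g)^s\alpha^{-s(1-\zeta)}=g^s$. If $I=\emptyset$, then \eqref{eq:good} is trivial.

Condition on $\theta_1,\dots,\theta_n$ satisfying \eqref{eq:good}. Before drawing $S$, generate for each agent the decision $B_i$ she would make as an outsider and the decision $B_i'$ she would make as a member. These are independent, with means $W_i$ and $q_i$. Then
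\[
\E\Kin=\alpha\sum_iq_i\le\alpha+\alpha\sum_{i\in I}q_i\le\alpha+g\sum_iW_i .
\]
Lemma~\ref{lem:count} applies, and the total exceptional probability is at most $g^s+14\sqrt g\le15g^s$. \qed

\subsection{Proof for Theorem~\ref{thm:rate}}\label{app:rate}

Take $C_0=30^8$; we have not optimized constants. Write $\nu=\min\{n,\log N\}$.

\emph{Upper bound.}
If $\nu<10$ or $M<\sqrt N$, then $\Phi=1$ and there is nothing to prove. Otherwise let $m=\lfloor\nu/10\rfloor\ge\nu/20$. A hidden jury has $\eta_0(S)=1/M$, and $9^m/M\le N^{-1/4}\le4/\log N\le1/m$. Theorem~\ref{thm:main} with $\rho=0$ bounds the error by $3000(\log(2N/M)+1)/(\gamma^2\nu)$. Together with $R\le1$, this gives $R\le C\Phi$.

\emph{Lower bound.}
For $\xi\in(0,1/2)$ and small $\delta>0$, define
\begin{equation}\label{eq:theta}
\theta=\begin{cases}\frac12-\xi&\text{with probability }\delta,\\[2pt]
p+\frac{\delta(\gamma+\xi)}{1-\delta}&\text{with probability }1-\delta .\end{cases}
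\end{equation}
This variable has mean $p$. Let $b=1/2-\gamma_1\le1-p$ and $C_1=24b^{-8}$, and choose
\[
\xi=\gamma,\qquad \delta=\frac{b\,\Phi}{4C_1},\qquad s=\zeta=\frac12,\qquad 1-r=C_1\gamma^2\delta\le\frac12 .
\]
Then $1-p\le\theta\le p+(1-p)/2$ and $\operatorname{Var}\theta=4\gamma^2\delta/(1-\delta)\le8\gamma^2\delta$. For $u$ in the range of \eqref{eq:cond}, linearity in $u$ gives
\[
1+u(\theta-p)\ge\min\Big\{\frac\theta p,\frac{1-\theta}{1-p}\Big\}\ge b,\qquad 0<1-u\gamma\le\frac1{2(1-p)}\le\frac1b .
\]
So the left side of \eqref{eq:cond} is at most $12\gamma^2\delta b^{-3}$. Since $\sigma^2\ge b/2$, the right side is at least $(1-r)b^5/2=12\gamma^2\delta b^{-3}$. Thus \eqref{eq:cond} holds. The left side of \eqref{eq:budget} is at most $2C_1\gamma^2\delta\nu/b\le\frac12\log(N/M)$, so \eqref{eq:budget} holds too. By Lemma~\ref{lem:swamp}, $\Kin\le\Kout$ with probability at least $1-15\alpha^{1/8}\ge1/2$.

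Independently of this event, $\theta_T=1-p$ with probability $\delta$. Suppose both occur, and pair each participating member with a participating outsider. Their votes are correct with probabilities $p$ and $1-p$, so each pair contributes a symmetric variable to the margin. Each remaining vote is stochastically dominated by a fair sign. All these contributions are conditionally independent, so the margin is at most $0$ with probability at least $1/2$. Every private rule therefore has error at least $\delta/4$. \qed

\subsection{Proof for Theorem~\ref{thm:sharp}}\label{app:sharp}

Put $\varepsilon=\log(N/M)/\log N$. Then $\varepsilon\to0$ and $\varepsilon\log N\to\infty$. In particular, $N^{\varepsilon-\kappa}=o(\varepsilon)$ for every fixed $\kappa>0$.

\emph{Upper bound.}
Fix $0<\lambda<\min\{1/10,\gamma/4\}$, and set
\[
\sigma_\lambda^2=(p-2\lambda)(1-p+2\lambda),\qquad
a=\frac{(1-2\lambda)(1-\lambda)}{(1+\lambda)\lambda^2\sigma_\lambda^2}.
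\]
Use the wagering gate with this $\lambda$ and with $\beta=\lambda$, $m=\lfloor a\log N\rfloor$ and $H=N^{1-\lambda}$. For large $N$ we have $3m\le n$. All estimates below are uniform over $\mathcal P(N,M,\gamma)$. Let $S$ be the hidden jury.

\emph{Step 1: Screening.}
Since $2a\lambda^2>5$, Hoeffding's inequality and a union bound show the following for large $N$. Except with probability $Ne^{-2m\lambda^2}\le1/N$, we have $S\subseteq\Pi$, and every $i\in\Pi$ has $p_i\ge p-2\lambda$. From now on, condition on an outcome of the first $m$ rounds with these properties.

\emph{Step 2: Little stake lies above the cap.}
For $i\in\Pi$, each factor of the stake equals $1+\lambda$ or $1-\lambda$ with probability $p_i(1-p_i)\le\sigma_\lambda^2$ each, and equals $1$ otherwise. The second derivative of $y^{1+\lambda}$ on $[1-\lambda,1+\lambda]$ is at most $\lambda(1+\lambda)/(1-\lambda)$. So the moment of order $1+\lambda$ of a factor is at most $1+\sigma_\lambda^2\lambda^3(1+\lambda)/(1-\lambda)$. For $k\le m$ this gives $\E L_{i,k}^{1+\lambda}\le N^{\lambda(1-2\lambda)}$, and hence
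\begin{equation}\label{eq:cap}
\E(L_{i,k}-H)^+\le H^{-\lambda}\,\E L_{i,k}^{1+\lambda}\le N^{-\lambda^2}.
\end{equation}
By Markov's inequality, $\sum_i(L_{i,J}-H)^+\le\lambda M$ except with probability $N^{\varepsilon-\lambda^2}/\lambda=o(\varepsilon)$.

\emph{Step 3: The jury keeps its stake.}
The variables $\min\{L_{i,k},H\}$, $i\in S$, are pairwise independent. Each has second moment at most $H\,\E L_{i,k}=H$. By \eqref{eq:cap}, each has mean at least $3/4$ for large $N$. Chebyshev's inequality gives
\[
\PP(Z_k<M/2)\le16H/M=16N^{\varepsilon-\lambda}\qquad(k\le m).
\]
Since $Z_m\ge M(1-\lambda)^m$ always holds, $\E\log(N/Z_m)\le\log(2N/M)+o(1)$. Summing the left inequality of Lemma~\ref{lem:drift} yields
\[
\E v_J\le\frac{\log(2N/M)+o(1)}{\lambda^2m}=(1+o(1))\frac{\varepsilon}{\lambda^2a}.
\]

\emph{Step 4: The vote.}
Outside events of probability $o(\varepsilon)$, Lemma~\ref{lem:vote} applies to $\ell_i=L_{i,J}$ with $\mu\ge\gamma-3\lambda$ and $H/(4Z_J)\le N^{\varepsilon-\lambda}=o(\varepsilon)$. Therefore
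\[
\limsup\frac R\varepsilon\le\frac{1}{\lambda^2a(\gamma-3\lambda)^2}
=\frac{(1+\lambda)\,\sigma_\lambda^2}{(1-2\lambda)(1-\lambda)(\gamma-3\lambda)^2}.
\]
As $\lambda\to0$, the right side tends to $\sigma^2/\gamma^2$.

\medskip
\emph{Lower bound.}
Fix $\zeta\in(0,1/3)$. Take $\theta$ from \eqref{eq:theta} and let $1-r=(1+\zeta)\delta\gamma^2/\sigma^2$. In the planted electorate, every agent has competence $p$.

\emph{Step 1: Condition \eqref{eq:cond}.}
The variable $u$ is bounded, and $z=1-u\gamma$ stays in the compact interval $[\frac1{2p},\frac1{2(1-p)}]$. After division by $\delta\gamma^2$, the two sides of \eqref{eq:cond} are
\[
(1+s)\frac{(\gamma+\xi)^2}{\gamma^2}(z-u\xi)^{-2-s}+O(\delta)
\qquad\text{and}\qquad(1+\zeta)\,z^{-2(2-r)} .
\]
As $(s,\xi,\delta)\to0$, they converge uniformly in $u$ to $z^{-2}$ and $(1+\zeta)z^{-2}$. So we can fix $s\in(0,1/2]$ and $\xi>0$ such that \eqref{eq:cond} holds for all sufficiently small $\delta$.

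\emph{Step 2: Outsiders dominate.}
Let $\delta=(1-3\zeta)\sigma^2\varepsilon/\gamma^2$. Then $\delta\to0$ and $r\to1$. For large $N$,
\[
\frac{1-r}r\log N=\frac{(1+\zeta)(1-3\zeta)}r\log\frac NM\le(1-\zeta)\log\frac NM .
\]
By Lemma~\ref{lem:swamp}, $\Kin\le\sqrt g\,\Kout$ with probability $1-o(1)$, where $g=\alpha^{\zeta/2}\to0$. This is uniform over $n$ and over all private rules.

\emph{Step 3: The vote.}
Fix an integer $k_0>2/\xi^2$, let $N$ be large, and condition on $S$ and a set of participants with $\Kin\le\sqrt g\,\Kout$. If $\Kout<k_0$, then $\Kin=0$. By Jensen's inequality, no participant is correct with probability $\E(1-\theta)^{\Kout}\ge(1-p)^{k_0}\ge\delta$.

If $\Kout\ge k_0$, consider the event $\theta_T=1/2-\xi$, which has probability $\delta$. Given this event, the margin has mean at most $-2\xi\Kout+\Kin\le-\xi\Kout$ and variance at most $2\Kout$. It is positive with probability at most $2/(\xi^2k_0)$.

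In both cases the conditional error is at least $\delta(1-2/(\xi^2k_0))$. Letting $N\to\infty$, then $k_0\to\infty$, and then $\zeta\to0$ gives $\liminf R/\varepsilon\ge\sigma^2/\gamma^2$. \qed

\subsection{Proof for Theorem~\ref{thm:count}}\label{app:count}

Let $b=(1-p)/2$. Fix $\delta>0$ with $\delta\le b/4$ and $2\delta\log(1/b)\le b^2/4$. We draw an electorate at random. The jury $S$ is a uniform $M$-subset, and its members have independent competences, uniform on $[p,1-b]$. Each outsider $i$ has an independent parameter $x_i$, uniform on $[0,1]$. Each round is \emph{hard} independently with probability $\delta$. Outsider $i$ is correct with probability $b$ in hard rounds and $x_i$ in the others. Given the parameters and the hard rounds, all outcomes are independent. For every choice of $S$ and of the parameters, this electorate lies in $\mathcal P(N,M,\gamma)$. It suffices to bound the average error.

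Let $j$ be the number of hard calibration rounds. By Markov's inequality, $j\le2\delta n\le bn/2$ with probability at least $1/2$. Condition on such a set of hard rounds and on $U$. Let $\pi'(k)$ and $\pi(k)$ be the probabilities that a member and an outsider, respectively, have $k$ successes, averaged over their parameters. We claim that
\begin{equation}\label{eq:dom}
\pi(k)\ge\tfrac{b^2}4\,\pi'(k)\qquad(0\le k\le n).
\end{equation}
A binomial variable whose success probability is uniform on $[0,1]$ is uniformly distributed. So an outsider's count is the sum of a $\operatorname{Bin}(j,b)$ variable and an independent uniform variable on $\{0,\dots,n-j\}$. Also $\pi'(k)\le1/(b(n+1))$, since $[p,1-b]$ has length $b$.

If $j\le k\le n-j$, then $\pi(k)=1/(n-j+1)\ge b\,\pi'(k)$. For the other values of $k$, consider the event that all hard rounds are answered wrongly (if $k<j$) or all correctly (if $k>n-j$). It shows that $\pi(k)\ge b^j/(n+1)\ge e^{-b^2n/4}/(n+1)$. For these $k$, the ratio $k/n$ is at distance at least $b/2$ from $[p,1-b]$, so $\pi'(k)\le e^{-b^2n/2}$ by Hoeffding's inequality. Since $e^{b^2n/4}\ge(n+1)b^2/4$, the claim \eqref{eq:dom} follows.

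As in Appendix~\ref{app:swamp}, let $B_i$ and $B_i'$ be the decisions of agent $i$ as an outsider and as a member. For a count rule, \eqref{eq:dom} gives $\E B_i'\le(4/b^2)\E B_i$. Let $\alpha_0=(b/56)^2$ and $g=4\alpha/b^2\le28^{-2}$. Lemma~\ref{lem:count} shows that $\Kin\le\Kout$ with conditional probability at least $1/2$.

If the decision round is hard, outsiders are correct with probability $b$ and members with probability at most $1-b$. The pairing argument of Appendix~\ref{app:rate} then gives failure with probability at least $1/2$. The average error is thus at least $\delta/8$. \qed

\subsection{Proof for Proposition~\ref{prop:private}}\label{app:private}

Let $S$ be the hidden jury. We may assume $m\gamma^2\ge1$, and we use $x$, $d_i$ and $\mathcal E$ from the proof of Theorem~\ref{thm:main}. Given the records, the agents participate independently with probabilities $\ell_i/H$, where $\ell_i=\frac1m\sum_{k<m}L_{i,k}$. Let $\tau$ be the first $k<m$ with $Z_k>mN$, or $m$ if there is none. Let $\mathcal G$ be the intersection of the following four events.
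\begin{itemize}
\item The event $\mathcal E$. It fails with probability at most $1/x$.
\item $Z_k\ge M/4$ for all $k\le m$. On $\mathcal E$ and given $\F_0$, the martingale $Z_k^S$ starts at $M/2$ or above. By pairwise independence, $Z_m^S$ has variance at most $M3^m$. By Doob's maximal inequality, the event fails with conditional probability at most $16\cdot3^m/M$.
\item $\tau=m$. By the maximal inequality for nonnegative martingales, this fails with probability at most $1/m$.
\item $\sum_i\ell_id_i\le\gamma M/16$. By \eqref{eq:deficit}, this fails with probability at most $8e^{-2x}/\alpha\le4/(\alpha x)$.
\end{itemize}
On $\mathcal G$, Lemma~\ref{lem:vote} applies with $Z\ge M/4$, $\mu\ge\gamma/4$ and $H/(4Z)\le3^m/M$. It remains to bound $v$. The covariance matrix defines a convex quadratic form, so on $\mathcal G$
\[
v\le\frac{\sum_{k<m}Z_kv_k}{\sum_{k<m}Z_k}\le\frac4{mM}\sum_{k<\tau}Z_kv_k .
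\]
Work on $\mathcal E$, and let $\varphi(z)=z\log(z/N)$. With $\Delta$ as in the proof of Lemma~\ref{lem:drift},
\[
\E[\varphi(Z_{k+1})-\varphi(Z_k)\mid\F_k]=Z_k\,\E\big[(1+\tfrac\Delta2)\log(1+\tfrac\Delta2)\,\big|\,\F_k\big]\ge\tfrac14Z_kv_k .
\]
Here we used the symmetry of $\Delta$ and the inequality $(1+y)\log(1+y)+(1-y)\log(1-y)\ge y^2$. We have $Z_\tau\le3mN/2$, $\E[Z_\tau\mid\F_0]\le N$ and $\varphi(Z_0)\ge-N/e$. Optional stopping therefore gives
\[
\E\Big[\sum_{k<\tau}Z_kv_k\,\Big|\,\F_0\Big]\le4N\big(\log(3m/2)+1/e\big)\le4N\log(3m).
\]
Thus $\E[v\mathbf 1_{\mathcal G}]\le16\log(3m)/(\alpha m)$. Adding $\PP(\mathcal G^c)$ to the bound from Lemma~\ref{lem:vote} proves the proposition. \qed

\end{document}
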